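\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{How Many Movable Antennas Can Be Positioned Without CSI? The Array Gain of One RF Chain Under Gauss--Markov Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $M$ movable antennas (MAs) that feeds one radio-frequency chain can beamform by position alone. Without channel state information it has to find the positions by moving, while the channel keeps drifting. We determine the best array gain up to constant factors when the antennas see independent Rayleigh fields with a bounded spatial spectrum and Gauss--Markov drift, and actuation energy is not charged. Let $N\ge2$ be the coherence time in slots, $u\le N$ the number of wavelengths an antenna can travel in that time, $D\ge1$ the track length in wavelengths, and $\sigma^2\le1$ the measurement noise power. The largest long-run power gain relative to a fixed antenna is $1+\Theta(M\ln(1+\min\{L/M,D\}))$, where $L=\min\{u^2,(u^2N/\sigma^2)^{1/3},N\}$ and the constants depend only on the spectrum. The gain therefore stops growing at about $L$ antennas. The converse holds even with phase-coherent pilots, and it is matched by policies that read only the received power. At a fixed signal-to-noise ratio we also obtain the optimal rate, and for $u\ge1$ the optimal regret per slot, within a constant number of bits.
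\end{abstract}

\section{Introduction}
\label{sec:intro}

A movable antenna (MA) improves its channel by changing its place in the fading pattern~\cite{zhu}. When several MAs are wired to a common radio-frequency (RF) chain, their positions can also align their phases, so that the array beamforms without phase shifters~\cite{cheng}. With channel state information (CSI), the gain of such an array can grow in proportion to the number of antennas. The actuators are slow, however, and the time spent moving is now a standard part of the design problem~\cite{hu}.

A single RF chain never observes the individual channels. It delivers one number per slot, for the configuration that the array currently occupies. CSI-free methods work from such measurements directly~\cite{zeng}. Choi, Tae, Lee, and Hong~\cite{choi} formulated the single-antenna problem as a drifting bandit with a speed limit. They proved sublinear regret whenever the total variation of the channel is sublinear in the horizon, with the actuator speed affecting only the constants. They named arrays as an open direction, and later proposed a compositional kernel for them~\cite{choi2}. A stationary fading process accumulates variation linearly, so the guarantee of~\cite{choi} does not cover it, as those authors observe for their own continuous drift model. This leaves a basic question: when the channel never settles, how much gain can an array of a given size and speed obtain without CSI?

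Earlier work suggests two answers. In feedback beamforming with electronic control, the training time grows with the number of elements~\cite{mudumbai,lai}, and the gain is limited by the number $N$ of measurements in a coherence time~\cite{vellekoop,chen}. That limit ignores the actuator. Alternatively, an array that travels $u$ wavelengths in a coherence time passes through about $u$ uncorrelated configurations, which suggests a limit of order $u$. Neither answer is correct in general. The lower bounds for time-varying kernelized bandits~\cite{bogunovic,iwazaki} do not decide the question, since they let the learner jump between arms.

We answer it for independent Rayleigh fields with Gauss--Markov drift, under Assumptions~\ref{as:channel} and~\ref{as:range} and without an energy charge. The contributions are as follows.
\begin{itemize}
\item We prove an explicit speed limit. No CSI-free policy has mean power gain above $1+\kappa^2u^2$, where $\kappa\le2\pi$ is the root mean square spatial frequency. This holds for every array size and track length, even with noiseless coherent pilots.

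\item We determine the optimal excess gain up to constant factors, simultaneously in the array size, speed, coherence time, track length, and noise level. Its large-array limit has three regimes, of order $u^2$, $(u^2N/\sigma^2)^{1/3}$, and $N$. To our knowledge the first two have not been identified before.

\item We propose \textbf{AnchorDither}, which attains this gain from power measurements alone when the array and the gain exceed fixed constants. Two elementary policies cover the remaining cases.

\item For $u\ge1$ and a fixed signal-to-noise ratio (SNR), we determine the optimal regret per slot against a speed-limited oracle within a constant number of bits. Beyond the saturation size it grows by one bit for each doubling of the array.
\end{itemize}

Section~\ref{sec:model} gives the model, Section~\ref{sec:algorithm} the algorithm, and Section~\ref{sec:analysis} the analysis. Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

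\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

Lengths are measured in wavelengths. Each of $M$ receive antennas moves on its own track $[0,D]$ and starts at $0$. The configuration in slot $t$ is $\bx_t=(x_{1,t},\dots,x_{M,t})$. With stroke $\rho$, it obeys the reachability constraint of~\cite{choi},
\begin{equation}
|x_{m,t}-x_{m,t-1}|\le\rho,\qquad m=1,\dots,M.
\label{eq:reach}
\end{equation}
The channel of antenna $m$ evolves as
\begin{equation}
h_{m,t}(x)=a\,h_{m,t-1}(x)+b\,w_{m,t}(x),
\label{eq:drift}
\end{equation}
where $a,b>0$, $b^2=1-a^2=1/N$, and the $w_{m,t}$ are the innovations. We call $N$ the \emph{coherence time} and
\begin{equation*}
u\triangleq\rho N
\end{equation*}
the \emph{reach}. The combined channel and the rate at SNR $P>0$ are
\begin{align*}
y_t(\bx)&=\frac1{\sqrt M}\sum_{m=1}^Mh_{m,t}(x_m),\\
g_t(\bx)&=\log_2\big(1+P|y_t(\bx)|^2\big).
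\end{align*}
We abbreviate $y_t=y_t(\bx_t)$. The fields have unit power, so a fixed antenna and a fixed array both have $\E|y_t|^2=1$.

In each slot the RF chain produces $z_t=y_t+\sigma\epsilon_t$, where the $\epsilon_t\sim\mathcal{CN}(0,1)$ are independent of each other and of the channel. A \emph{power-only} policy selects $\bx_{t+1}$ from $|z_1|,\dots,|z_t|$. Equivalently, it sees the noisy rewards $\log_2(1+P|z_t|^2)$. A \emph{coherent} policy may use $z_1,\dots,z_t$ themselves. Both kinds may randomize, and both know the parameters and the channel law.

Two choices differ from~\cite{choi}. The noise is added before the rate is computed rather than after, and we do not charge actuation energy. Our upper bounds on the rate remain valid when such a charge is subtracted.

\subsection{Problem Formulation}

The long-run \emph{gain} and \emph{rate} of a policy $\pi$ are
\begin{align*}
G(\pi)&\triangleq\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E|y_t|^2,\\
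R(\pi)&\triangleq\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\,g_t(\bx_t).
\end{align*}
Following~\cite{choi}, the oracle knows all fields in advance and obeys~\eqref{eq:reach}. With the maximum taken over feasible trajectories, its expected reward and the regret of $\pi$ are
\begin{align*}
\mathrm{OPT}_T&\triangleq\E\max_{\bx_1,\dots,\bx_T}\sum_{t=1}^Tg_t(\bx_t),\\
\mathcal R_T(\pi)&\triangleq\mathrm{OPT}_T-\sum_{t=1}^T\E\,g_t(\bx_t).
\end{align*}
Our results are expressed through
\begin{align}
L&\triangleq\min\Big\{u^2,\ \big(u^2N/\sigma^2\big)^{1/3},\ N\Big\},\label{eq:L}\\
\Lambda&\triangleq M\ln\big(1+\min\{L/M,\,D\}\big).\label{eq:Lambda}
\end{align}
The middle term of~\eqref{eq:L} is infinite when $\sigma=0$. Note that $\Lambda\le L\le u^2$.

\section{Proposed AnchorDither}
\label{sec:algorithm}

A good policy faces three obstacles. It must measure many more channel coefficients than it can visit uncorrelated configurations. It must align phases that it cannot observe. It must also keep its gain while it trains. AnchorDither meets the first with small, fast displacements. It meets the other two by letting one half of the array train while the other half holds a beam. Simultaneous dithering and Hadamard multiplexing are classical in optics~\cite{omeara,harwit}. Our contribution is their use and analysis under a speed limit and drift.

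\subsection{Slope Estimation from Power Measurements}

The algorithm has two integer parameters, a power of two $n$ and a number of sites $K$, which satisfy
\begin{equation}
2n\le M,\qquad 2\le K\le2D,\qquad nK^4\le\eta^2L.
\label{eq:admissible}
\end{equation}
The constants $\eta\le1/10$ and $\delta_0\le1/8$ are fixed in Appendix~\ref{app:dither}. Set
\begin{equation*}
Q=\frac{nK^2}{\eta},\quad
\tau=\Big\lceil\frac NQ\Big\rceil,\quad
\delta=\min\Big\{\frac{\rho\tau}2,\frac{\delta_0}{\sqrt K}\Big\}.
\end{equation*}
The antennas form $2n$ groups of size $\lfloor M/(2n)\rfloor$, and any left over stay at $0$. The antennas of a group always share the same coordinate. The groups form two halves of $n$ groups each. The sites are $\xi_i=i/4$ for $i=1,\dots,K$, and all points within $\delta_0$ of a site lie in $[0,D]$.

Let $H$ be an $n\times n$ Hadamard matrix. In \emph{probe} $(i,\ell)$, group $j$ of the training half goes first to $\xi_i+\delta H_{\ell j}$ and then to $\xi_i-\delta H_{\ell j}$. Each of the two moves is given $\tau$ slots and is followed by a dwell of $\tau$ slots. If the probe begins after slot $t_0$, the two dwells give the readings
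\begin{equation}
\hat F^{\pm}=\Big(\frac1\tau\sum_{t\in\text{dwell}^\pm}a^{-2(t-t_0)}|z_t|^2\Big)^{1/2}.
\label{eq:reading}
\end{equation}
The output of the probe is $o_{i\ell}=(\hat F^+-\hat F^-)/(2\delta)$. Multiplying the outputs by $H^{\mathrm T}$ separates the slopes of the $n$ groups at $\xi_i$.

This construction explains~\eqref{eq:L}. If a coherence time is divided among $L$ probes, each moves the antennas by about $u/L$ and produces a signal of power about $u^2/L^2$. The signal has to exceed the drift during the probe, of power $1/L$. It also has to exceed the averaged noise, of power $\sigma^2L/N$. Finally, a probe needs at least one slot.

\subsection{Alternating Position Updates}

Algorithm~\ref{alg:main} gives the procedure. The resting half supplies a strong signal, which acts as a phase reference for the probes and keeps the rate high. Each training group selects the site of its steepest slope. A common offset from the selected sites then changes the combined channel rapidly, so at least one of the offsets $\pm\delta_0$ gives a strong beam.

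\begin{algorithm}[t]
\caption{AnchorDither}
\label{alg:main}
\begin{algorithmic}[1]
\Require $n$ and $K$ satisfying~\eqref{eq:admissible}
\Loop\Comment{one round; the training half starts at $0$}
\State Hold all antennas for $\lceil N\rceil$ slots
\For{$i=1,\dots,K$}
\State Move the training half to $\xi_i$ in $\lceil1/\rho\rceil$ slots
\State Run the probes $(i,1),\dots,(i,n)$
\EndFor
\State $i_j\gets\arg\max_i\sum_\ell H_{\ell j}o_{i\ell}$ for each training group $j$
\State In $\lceil K/\rho\rceil$ slots, move the resting half to $0$ and each training group $j$ to $\xi_{i_j}+\delta_0$; read $|z_t|$
\State In $\lceil K/\rho\rceil$ slots, move to $\xi_{i_j}-\delta_0$; read $|z_t|$
\State In $\lceil K/\rho\rceil$ slots, move to the offset with the larger reading
\State Exchange the roles of the two halves
\EndLoop
\end{algorithmic}
\end{algorithm}

A round costs $K$ fast Hadamard transforms, or $O(Kn\log n)$ operations, in addition to accumulating~\eqref{eq:reading}.

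\section{Gain and Regret Analysis}
\label{sec:analysis}

The converse has two steps. We first bound the total channel variance that any policy can explain. We then bound the gain that this knowledge can deliver.

\subsection{Preliminaries}

\begin{assumption}[Diffuse Rayleigh fading]
\label{as:channel}
The fields $h_{m,0}$ and $w_{m,t}$ are independent copies of a centered, circularly symmetric Gaussian field $h$ on $\mathbb R$ with
\begin{equation*}
\E\,h(x)\overline{h(x')}=k(x-x')=\int e^{\jmath\omega(x-x')}S(\omega)\,d\omega,
\end{equation*}
where $S$ is a probability density on $[-2\pi,2\pi]$ and $S\le S_{\max}<\infty$.
\end{assumption}

\begin{assumption}[Parameter range]
\label{as:range}
$N\ge2$, $D\ge1$, $0<\rho\le1$, and $0\le\sigma\le1$.
\end{assumption}

Both assumptions are in force throughout. Independence models well-separated tracks. The spectrum is bounded under three-dimensional isotropic scattering, and under any bounded angular density on a sector that avoids the track axis. We write $\kappa^2\triangleq\int\omega^2S(\omega)\,d\omega$.

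The symbols $c$ and $C$ denote positive constants that depend only on $S$ and may change from line to line. The constant $C_P$ may also depend on $P$. For integers $s\ge0$ we use
\begin{equation*}
1-s/N\le a^{2s}\le e^{-s/N},\qquad a^N\ge1/2.
\end{equation*}

\begin{lemma}[Gaussian estimates]
\label{lem:gauss}
(a) Let $X$ be a finite supremum of a separable centered real Gaussian process with variances at most $v$, or a $\sqrt v$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}X\le v$ and $\PP(|X-\E X|>s)\le2e^{-s^2/(2v)}$.

(b) Let $f_t$ be $h_{m,t}$ or its first or second spatial derivative. Over an interval of length $\ell\ge1$ and $\lceil N\rceil$ consecutive slots, $\E\sup|f_t(x)|^2\le C\ln(1+\ell)$.

(c) Let $f$ be $h$ or $(h(\cdot+\delta)-h(\cdot-\delta))/(2\delta)$ with $0<\delta\le1/8$. Over $K\ge2$ points at mutual distance at least $1/4$, $\E\max\re f\ge c\sqrt{\ln K}$.

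(d) $1-|k(x)|^2\ge c\min\{x^2,1\}$.
\end{lemma}
\begin{IEEEproof}
Part (a) is Gaussian concentration together with the Gaussian Poincar\'e inequality~\cite{blm}. In (b), the canonical metric is bounded and is at most $C(|x-x'|+\sqrt{|t-t'|/N})$. The covering number at scale $s\le1$ is thus at most $C\ell s^{-3}$, and Dudley's entropy bound~\cite{blm} and (a) give the claim.

In (c), the spectral density of $f$ is at least $c\omega^2S(\omega)$. The function $x\mapsto\int(1-\cos\omega x)\omega^2S(\omega)\,d\omega$ is continuous and positive for $x\ne0$, and it has a positive limit at infinity by the Riemann--Lebesgue lemma. The points are therefore $c$-separated in the canonical metric, and Sudakov's minoration~\cite{blm} applies.

In (d), $1-|k(x)|^2=\E[1-\cos((\omega-\omega')x)]$ for independent $\omega,\omega'$ of density $S$. The same argument treats $|x|\ge1/4$, and $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$ treats the rest.
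\end{IEEEproof}

\subsection{Bounding What the Array Can Learn}

Let $\mathcal H=L^2(S\,d\omega)^M$, with the inner product linear in its first argument. Let $e_{m,x}\in\mathcal H$ have $e^{\jmath\omega x}$ as its $m$-th component and zero elsewhere. The spectral representation gives a standard complex Gaussian linear process $f\mapsto h_t[f]$ on $\mathcal H$ with $h_{m,t}(x)=h_t[e_{m,x}]$. Then $y_t=h_t[\phi_t]$ for $\phi_t=M^{-1/2}\sum_me_{m,x_{m,t}}$, and~\eqref{eq:reach} implies
\begin{equation}
\|\phi_t\|=1,\qquad\|\phi_t-\phi_{t-1}\|\le\kappa\rho.
\label{eq:step}
\end{equation}
Neither relation involves $M$.

Fix a coherent policy and condition on its private randomness. Since $\phi_t$ is determined by the past, the posterior of $h_t$ is Gaussian and follows the Kalman recursion~\cite{liptser}. Write its mean as $\langle f,\mu_t\rangle$ and its covariance operator as $\Sigma_t$. Starting from $\mu_0=0$ and $\Sigma_0=I$,
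\begin{align*}
\Sigma_t^-&=a^2\Sigma_{t-1}+b^2I,&p_t&=\langle\Sigma_t^-\phi_t,\phi_t\rangle,\\
q_t&=\Sigma_t^-\phi_t/\sqrt{p_t+\sigma^2},&\Sigma_t&=\Sigma_t^--q_tq_t^*,
\end{align*}
and $\mu_t=a\mu_{t-1}+\bar\zeta_tq_t$, where $\zeta_t$ is $\mathcal{CN}(0,1)$ given the past. All these covariances lie between $0$ and $I$. The \emph{explained covariance} is
\begin{equation}
\Gamma_t\triangleq I-\Sigma_t=\sum_{s=1}^ta^{2(t-s)}q_sq_s^*.
\label{eq:Gamma}
\end{equation}
Orthogonality of the increments gives $\E\|\mu_t\|^2=\E\tr\Gamma_t$. Moreover,
\begin{equation}
\E|y_t|^2=\E|\langle\phi_t,\mu_t\rangle|^2+\E\langle\Sigma_t\phi_t,\phi_t\rangle.
\label{eq:split}
\end{equation}

\begin{lemma}[Explained variance]
\label{lem:trace}
The following hold in every slot and every realization. If $\sigma=0$, then
\begin{equation}
\tr\Gamma_t\le1+\Big(\frac1{\kappa^2u^2}+\frac1N\Big)^{-1}.
\label{eq:trace0}
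\end{equation}
If $\sigma>0$, then
\begin{equation}
\tr\Gamma_t\le4\max\Big\{\Big(\frac{\kappa^2u^2N}{\sigma^2}\Big)^{1/3},\frac{\sqrt N}\sigma\Big\}+8(2+\ln N).
\label{eq:trace1}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma=0$ and $t\ge2$. The previous measurement was exact, so $\Sigma_{t-1}\phi_{t-1}=0$. By~\eqref{eq:step}, the number $s\triangleq\langle\Sigma_{t-1}\phi_t,\phi_t\rangle$ is at most $\kappa^2\rho^2$. We have $p_t=a^2s+b^2$ and $\|\Sigma_{t-1}\phi_t\|^2\le s$. Therefore
\begin{align*}
\|q_t\|^2&\le\frac{a^4s+2a^2b^2s+b^4}{a^2s+b^2}\\
&=b^2+\frac{a^2s}{a^2s+b^2}\le b^2+\frac{\kappa^2\rho^2}{\kappa^2\rho^2+b^2}.
\end{align*}
The last expression is $b^2$ times the right side of~\eqref{eq:trace0}. Since $\tr\Gamma_1=1$ and $\tr\Gamma_t=a^2\tr\Gamma_{t-1}+\|q_t\|^2$, induction proves~\eqref{eq:trace0}.

Let $\sigma>0$ and put $\iota_t=p_t/(p_t+\sigma^2)<1$. Then $\|q_t\|^2\le\iota_t$ and $\langle\Sigma_t\phi_t,\phi_t\rangle=\sigma^2\iota_t$. The triangle inequality for $\|\Sigma_t^{1/2}\cdot\|$ and~\eqref{eq:step} give
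\begin{equation*}
\iota_{t+1}+\iota_{t+1}^2\le\frac{p_{t+1}}{\sigma^2}\le\Big(\sqrt{\iota_t}+\frac{\kappa\rho}\sigma\Big)^2+\frac{b^2}{\sigma^2}.
\end{equation*}
Set $\iota_*=\max\{(\kappa\rho/\sigma)^{2/3},b/\sigma\}$. We claim that $\iota_t\le B_t\triangleq4\iota_*+8/t$. This is trivial if $\iota_*>1$ or $t\le8$. For $\iota_*\le1$, the inequality $2\iota_*^{3/2}\iota_t^{1/2}\le\frac32\iota_*^2+\frac12\iota_t^2$ yields
\begin{equation*}
\iota_{t+1}+\iota_{t+1}^2\le\iota_t+\tfrac12\iota_t^2+\tfrac72\iota_*^2.
\end{equation*}
Suppose $t\ge8$, $\iota_t\le B_t$, and $\iota_{t+1}>B_{t+1}$. Since $B_t\le\frac98B_{t+1}$, we obtain $\frac13B_{t+1}^2<9(t+1)^{-2}+\frac72\iota_*^2$. This contradicts $B_{t+1}^2\ge64(t+1)^{-2}+16\iota_*^2$, so the claim holds. Insert it into~\eqref{eq:Gamma}. Splitting the sum at $s=N$ gives $\sum_{s\le t}a^{2(t-s)}/s\le2+\ln N$, and~\eqref{eq:trace1} follows.
\end{IEEEproof}

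A policy with exact measurements can simulate one with noisy measurements by adding the noise itself. For $\sigma=0$ the last term of~\eqref{eq:split} vanishes, and the first is at most $\E\tr\Gamma_t$. This proves the following bound.

\begin{proposition}[Speed limit]
\label{prop:speed}
For every $M$, $D$, and $\sigma$, every coherent policy satisfies, in every slot,
\begin{equation*}
\E|y_t|^2\le1+\Big(\frac1{\kappa^2u^2}+\frac1N\Big)^{-1}.
\end{equation*}
\end{proposition}

For example, three-dimensional isotropic scattering has $\kappa^2=4\pi^2/3$. If the actuators cover a tenth of a wavelength in a coherence time, no array gains more than $0.54$~dB over a fixed antenna. The proof uses the geometry only through~\eqref{eq:step}, so it applies to any slowly reconfigured unit-norm combiner of a white Gauss--Markov channel.

When there are fewer antennas than explained dimensions, the knowledge cannot all be used. Each antenna occupies only one position, and further search raises its best known amplitude slowly.

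\begin{lemma}[From knowledge to gain]
\label{lem:peak}
If $\tr\Gamma_t\le\bar\gamma$ in every realization, then
\begin{equation*}
\E|y_t|^2\le1+8M\ln\big(1+8\pi^2S_{\max}\bar\gamma/M\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix $t$. For $x\in\mathbb R$ put $\hat h_m(x)=\langle e_{m,x},\mu_t\rangle$ and $\gamma_m(x)=\langle\Gamma_te_{m,x},e_{m,x}\rangle\le1$. Plancherel's identity, applied to each term of~\eqref{eq:Gamma}, gives
\begin{equation*}
\sum_m\int\gamma_m(x)\,dx\le2\pi S_{\max}\bar\gamma.
\end{equation*}
For fixed $m$ and $x$, the variable $\hat h=\hat h_m(x)$ is a sum of conditionally Gaussian increments whose conditional variances add up to $\gamma=\gamma_m(x)$. Hence $\E\exp(2\re(\bar\lambda\hat h)-|\lambda|^2\gamma)=1$ for every $\lambda\in\mathbb C$. Averaging over $\lambda\sim\mathcal{CN}(0,1)$, as in the method of mixtures~\cite{delapena}, gives
\begin{equation*}
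\E\,\frac{e^{|\hat h|^2/(1+\gamma)}-1}{1+\gamma}=\E\,\frac\gamma{1+\gamma}.
\end{equation*}
Since $\gamma\le1$, we conclude that $\E[e^{|\hat h|^2/2}-1]\le2\E\gamma$.

The function $\hat h_m$ has spectrum in $[-2\pi,2\pi]$ and vanishes at infinity. Bernstein's inequality~\cite{boas} gives $\|\hat h_m'\|_\infty\le2\pi\|\hat h_m\|_\infty$. Thus $|\hat h_m|\ge\|\hat h_m\|_\infty/2$ on an interval of length $1/(2\pi)$, and
\begin{align*}
\sum_m\E\big[e^{\|\hat h_m\|_\infty^2/8}-1\big]
&\le2\pi\sum_m\int\E\big[e^{|\hat h_m(x)|^2/2}-1\big]dx\\
&\le8\pi^2S_{\max}\bar\gamma.
\end{align*}
Finally, $|\langle\phi_t,\mu_t\rangle|^2\le\sum_m\|\hat h_m\|_\infty^2$. Jensen's inequality and~\eqref{eq:split} complete the proof.
\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}[Optimal gain and rate without CSI]
\label{thm:gain}
Under Assumptions~\ref{as:channel} and~\ref{as:range}, let $\Lambda$ be given by~\eqref{eq:Lambda}. Every coherent policy satisfies, in every slot,
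\begin{equation*}
\E|y_t|^2\le1+C\Lambda,\qquad\E\,g_t(\bx_t)\le\log_2(1+\Lambda)+C_P.
\end{equation*}
There is a power-only policy $\pi^\star$ with
\begin{equation*}
G(\pi^\star)\ge1+c\Lambda,\qquad R(\pi^\star)\ge\log_2(1+\Lambda)-C_P.
\end{equation*}
None of the constants depends on $M$, $N$, $\rho$, $D$, or $\sigma$.
\end{theorem}

\begin{theorem}[Optimal regret]
\label{thm:regret}
Under the same assumptions, put
\begin{equation*}
\Lambda_{\mathrm{CSI}}=M\ln\big(1+\min\{u,D\}^2\big),\quad
\Delta=\log_2\frac{1+\Lambda_{\mathrm{CSI}}}{1+\Lambda}.
\end{equation*}
Every coherent policy has $\liminf_T\mathcal R_T(\pi)/T\ge\Delta-C_P$. If $u\ge1$, then $\limsup_T\mathcal R_T(\pi^\star)/T\le\Delta+C_P$.
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app:proof}.
\end{IEEEproof}

For $M\ge L$, the excess gain is of order $L$, and neither more antennas nor longer tracks change that order. The dependence on speed has a transition. For fixed $\sigma>0$ and $u=N^s$ with $0\le s\le1$, the saturated gain is of order $N^{2s}$ for $s\le1/4$ and of order $N^{(2s+1)/3}$ for $s\ge1/4$. For $u\le1$, the excess gain is of order $u^2$ whatever the array size.

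With CSI there is no such saturation. For $u\ge1$ and $M\ge L$, the optimal regret per slot is
\begin{equation*}
\log_2(M/L)+\log_2\ln\big(1+\min\{u,D\}\big)\pm C_P.
\end{equation*}
This loss is not due to the foresight of the oracle. Lemma~\ref{lem:oracle} attains the rate of the oracle within a constant using only causal CSI.

\begin{remark}[Uncorrelated samples do not suffice]
Suppose a policy measures only in predetermined slots at least $1/\rho$ apart, that is, once per wavelength of possible travel. The other slots contribute nothing to~\eqref{eq:Gamma}, and always $\|q_s\|\le1$. Hence $\tr\Gamma_t\le(1-e^{-1/u})^{-1}\le1+u$, and the gain is at most $2+u$. When $M\ge L=u^2\gg1$, the optimal gain is of the order of the square of this bound.
\end{remark}

\begin{remark}[Several RF chains]
Let $J$ chains with independent noises serve $M/J$ antennas each, and let their powers add under maximum-ratio combining. For any one chain, the fields and noises of the others act as private randomness. Theorem~\ref{thm:gain} therefore gives the optimal total gain $J+\Theta(M\ln(1+\min\{JL/M,D\}))$. A gain of order $M$ requires, and is attained with, on the order of one chain per $1+L$ antennas.
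\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For independent diffuse Rayleigh fields with Gauss--Markov drift, we determined the CSI-free gain of a single-chain MA array up to constant factors, and its rate within a constant number of bits. Under persistent drift, the actuator speed limits how many antennas are useful. Power measurements achieve the same order of gain as coherent pilots.

The constants in the achievability proof are not optimized, and that guarantee concerns long-run averages. Actuation energy and antennas that share a track are not treated. The $u^2$ limit uses the roughness of Gauss--Markov drift, and the corresponding law for a band-limited Doppler spectrum remains open.

\appendices
\section{Proof of Theorems~\ref{thm:gain} and~\ref{thm:regret}}
\label{app:proof}

\noindent\emph{Converse.} Write $L_2=(u^2N/\sigma^2)^{1/3}$. If $L_2\le u^2$, then $u^2\ge\sqrt N/\sigma$, and hence
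\begin{equation}
L_2\ge\sqrt N/\sigma\ge\sqrt N>1.
\label{eq:L2}
\end{equation}
If $L\le1$, it follows that $L=u^2$. Then $\Lambda\ge u^2\ln2$, and Proposition~\ref{prop:speed} gives the bound on the gain.

Now let $L>1$. If $L=L_2$, then~\eqref{eq:trace1} and~\eqref{eq:L2} give $\tr\Gamma_t\le CL$. Otherwise we simulate the policy from exact measurements and obtain the same bound from~\eqref{eq:trace0}. Lemma~\ref{lem:peak} then gives $\E|y_t|^2\le1+CM\ln(1+L/M)$. In addition, $|y_t|^2\le\sum_m\sup_{[0,D]}|h_{m,t}|^2$, so Lemma~\ref{lem:gauss}(b) gives $\E|y_t|^2\le CM\ln(1+D)$. Together these prove the bound on the gain. Jensen's inequality gives the bound on the rate.

\noindent\emph{Achievability.} Let $\Lambda_0\ge1$ be a large constant. If $\Lambda\le\Lambda_0$, use the policy of Lemma~\ref{lem:lockstep}(a). Its excess gain is at least $c\min\{u^2,1\}\ge c\Lambda/\Lambda_0$, and the rate bound holds because rates are nonnegative.

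For $\Lambda>\Lambda_0$ it suffices to find a power-only policy and a level $\lambda\ge c\Lambda$ with
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\PP\big(|y_t|^2<c\lambda\big)\le\frac C{\sqrt\lambda},
\label{eq:outage}
\end{equation}
where the constants do not depend on $\Lambda_0$. Indeed, the gain is then at least $(1-C/\sqrt\lambda)c\lambda$, and the rate is at least $(1-C/\sqrt\lambda)\log_2(1+cP\lambda)$. Both claims follow once $\Lambda_0$ is large.

Let $n_0$ be the constant of Lemma~\ref{lem:dither}. If $M<2n_0$, then $\Lambda\le2n_0\ln(1+\min\{u,D\}^2)$. So $\min\{u,D\}$ is large, and Lemma~\ref{lem:lockstep}(b) gives~\eqref{eq:outage} with $\lambda\ge c\Lambda$.

If $M\ge2n_0$, let $n$ be the largest power of two not exceeding $\min\{M/2,\eta^2L/16\}$, and let
\begin{equation*}
K=\big\lfloor\min\{2D,(\eta^2L/n)^{1/4}\}\big\rfloor.
\end{equation*}
Then~\eqref{eq:admissible} holds. Also $n\ge n_0$ provided that $\Lambda_0\ge16n_0/\eta^2$, because $L\ge\Lambda$. Lemma~\ref{lem:dither} gives~\eqref{eq:outage} with $\lambda=n\ln K$. If $M/2\ge\eta^2L/16$, then $\lambda\ge cL\ge c\Lambda$. Otherwise $n\ge M/4$ and $\min\{L/M,D\}\le CK^4$, so again $\lambda\ge c\Lambda$.

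\noindent\emph{Regret.} Subtracting the rate bounds of Theorem~\ref{thm:gain} from those of Lemma~\ref{lem:oracle} proves Theorem~\ref{thm:regret}.\hfill$\blacksquare$

\section{Proof of Supporting Lemmas}

Let $\mathcal G_t$ be the $\sigma$-field generated by all fields and noises through slot $t$. We repeatedly use the following consequence of~\eqref{eq:drift}. Place a fixed set of antennas at $\mathcal G_t$-measurable positions. Their contribution to $y_{t+s}$ is $a^s$ times their contribution to $y_t$ at those positions, plus a centered Gaussian that is independent of $\mathcal G_t$. The variance of this Gaussian is $1-a^{2s}$ times the fraction of antennas in the set.

\subsection{Accuracy of a Reading}

Put $F(y)=\sqrt{|y|^2+\sigma^2}$ and $\nu^2=\sigma^2/\tau+\tau/N$.

\begin{lemma}[Reading error]
\label{lem:reading}
Let $\tau\le N$. Consider a probe that begins after slot $t_0$ and dwells at $\mathcal G_{t_0}$-measurable configurations $\bx^\pm$. The errors $e^\pm=\hat F^\pm-F(y_{t_0}(\bx^\pm))$ satisfy
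\begin{equation*}
\E\big[\exp\big((e^+-e^-)^2/(C\nu^2)\big)\,\big|\,\mathcal G_{t_0}\big]\le2.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Condition on $\mathcal G_{t_0}$, fix one dwell, and let $y=y_{t_0}(\bx^\pm)$. Since $t-t_0\le4\tau$, we can write $a^{-(t-t_0)}z_t=y+\sigma\epsilon_t+\tilde w_t$, where $\tilde w_t$ is centered Gaussian with variance at most $C\tau/N$. By Jensen's inequality, the root mean square of $\tilde w_t$ over the dwell has sub-Gaussian norm at most $C\sqrt{\tau/N}$.

The root mean square $X$ of $y+\sigma\epsilon_t$ is a $\sigma/\sqrt\tau$-Lipschitz function of the noise, and $\E X^2=F(y)^2$. Lemma~\ref{lem:gauss}(a) gives $|\E X-F(y)|\le\sigma/\sqrt\tau$ and shows that $X-F(y)$ has sub-Gaussian norm at most $C\sigma/\sqrt\tau$. The triangle inequality finishes the proof.
\end{IEEEproof}

\subsection{Performance of AnchorDither}
\label{app:dither}

\begin{lemma}[Sustained beam]
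\label{lem:dither}
There are constants $\delta_0$ and $\eta$ and a power of two $n_0$, depending only on $S$, with the following property. If~\eqref{eq:admissible} holds and $n\ge n_0$, then Algorithm~\ref{alg:main} satisfies~\eqref{eq:outage} with $\lambda=n\ln K$.
\end{lemma}
\begin{IEEEproof}
Put $A=\sqrt{n\ln K}$. Call an event \emph{typical} if it fails with probability at most $CnKe^{-cA^2}$. Constants written $C'$ do not depend on $\eta$.

\emph{Parameters.} By~\eqref{eq:admissible}, $Q\le\eta L/K^2\le N$ and $K^2\le\eta u$. Hence $N/Q\le\tau\le2N/Q\le N$. Training, in lines 3--6, lasts at most
\begin{equation}
4\tau nK+2K/\rho\le10\eta N/K\le N/K
\label{eq:duration}
\end{equation}
slots. The handover, in lines 8--10, lasts at most $6K/\rho\le N$ slots. Using each of the three terms of~\eqref{eq:L},
\begin{equation}
\frac{\nu^2}{\delta^2}\le\frac{4\sigma^2Q^3}{u^2N}+\frac{4Q}{u^2}+\frac K{\delta_0^2}\Big(\frac QN+\frac2Q\Big)\le\frac{C'\eta}K.
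\label{eq:snr}
\end{equation}

Fix a round. Let $t_b$ be the slot before it begins, $t_s$ the last slot of its hold, and $t_f$ the last slot of its training. These times are deterministic. Training group $j$ contributes $\alpha f_{j,t}(x)$ to $y_t$. Here the $f_{j,t}$ are independent copies of the process~\eqref{eq:drift}, and $\alpha^2=\lfloor M/(2n)\rfloor/M$ satisfies $1/4\le\alpha^2n\le1/2$. Let $Y_t$ be the contribution of all other antennas, and put
\begin{equation*}
d_{ij}(t)=\frac{f_{j,t}(\xi_i+\delta)-f_{j,t}(\xi_i-\delta)}{2\delta},\qquad d_{ij}=d_{ij}(t_f).
\end{equation*}

\emph{Step 1: Steep slopes exist.} There are constants $c_1$ and $C_1$, independent of $\delta\le1/8$, for which the following are typical:
\begin{gather}
\alpha\sum_j\Big(\sup_{[0,K]}|f'_{j,t_f}|+\sup_{[0,K]}|f''_{j,t_f}|\Big)\le C_1A,\label{eq:E1}\\
\min_{|\theta|=1}\ \alpha\sum_j\max_i\re(\bar\theta d_{ij})\ge c_1A.\label{eq:E2}
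\end{gather}
The left side of~\eqref{eq:E1} is a supremum of Gaussians of bounded variance, and its mean is at most $CA$ by Lemma~\ref{lem:gauss}(b). For fixed $\theta$, the sum in~\eqref{eq:E2} is also such a supremum, and its mean is at least $cA$ by Lemma~\ref{lem:gauss}(c). Lemma~\ref{lem:gauss}(a) applies to both. On~\eqref{eq:E1} the second sum is $C_1A$-Lipschitz in $\theta$, so a net of constant size gives~\eqref{eq:E2}.

Fix $\delta_0=\min\{1/8,c_1/(8C_1)\}$ and $c_2=c_1\delta_0/32$. Call the round \emph{anchored} if $|Y_{t_b}|\ge c_2A$.

\emph{Step 2: The phase reference.} Let $Y=Y_{t_s}$ and $V_i=\alpha\sum_jf_{j,t_s}(\xi_i)$. For probe $(i,\ell)$, which begins after a slot $t_0=t_0(i,\ell)$, define $U_{i\ell}^\pm$ by
\begin{equation*}
y_{t_0}(\bx^\pm)=a^{t_0-t_s}(Y+V_i)+U_{i\ell}^\pm.
\end{equation*}
Each $U_{i\ell}^\pm$ is the sum of a displacement term and an independent innovation term. By~\eqref{eq:duration}, it is Gaussian with variance at most $\kappa^2\delta^2+1/K\le2/K$. Hence
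\begin{equation*}
W\triangleq1+\max_i|V_i|+\sqrt K\max_{i,\ell,\pm}|U_{i\ell}^\pm|
\end{equation*}
satisfies
\begin{equation}
\PP(W>1+s)\le3nKe^{-s^2/8}.
\label{eq:W}
\end{equation}
Steps 2--4 show that, on a typical event, the inequality
\begin{equation}
W\le\eta|Y|
\label{eq:ref}
\end{equation}
implies that the next round is anchored.

Assume~\eqref{eq:ref}, and set $\theta=Y/|Y|$ and $\theta_i=(Y+V_i)/F(Y+V_i)$. The gradient $y/F(y)$ of $F$ is the complex component of the unit vector in the direction $(y,\sigma)\in\mathbb C\times\mathbb R$. The unit vectors in two directions $p$ and $p'$ differ by at most $2\|p-p'\|/\|p\|$. Thus $|\theta_i-\theta|\le2\eta$.

Let $y$ lie on the segment between $y_{t_0}(\bx^-)$ and $y_{t_0}(\bx^+)$. Since $a^{t_0-t_s}\ge1-1/K\ge1/2$, the vector $a^{t_s-t_0}(y,\sigma)$ is within $2W/\sqrt K$ of $(Y+V_i,\sigma)$. The latter has norm at least $|Y|/2$. Therefore $|y/F(y)-\theta_i|\le8\eta/\sqrt K$.

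Put $X_{i\ell}(t)=\alpha\sum_jH_{\ell j}d_{ij}(t)$, so that $y_{t_0}(\bx^+)-y_{t_0}(\bx^-)=2\delta X_{i\ell}(t_0)$. Integrating the gradient along the segment gives
\begin{multline}
\big|o_{i\ell}-\re(\bar\theta_iX_{i\ell}(t_f))\big|\le\frac{|e^+-e^-|}{2\delta}+\frac{8\eta}{\sqrt K}|X_{i\ell}(t_0)|\\
+|X_{i\ell}(t_0)-X_{i\ell}(t_f)|.
\label{eq:three}
\end{multline}

\emph{Step 3: The selected slopes are steep.} Suppose $\E[e^{|Z_\ell|^2/v}\mid Z_1,\dots,Z_{\ell-1}]\le2$ for $\ell\le n$. By Markov's inequality,
\begin{equation*}
\PP\Big(\sum_\ell|Z_\ell|^2>2vA^2\Big)\le2^ne^{-2A^2}\le e^{-A^2}.
\end{equation*}
For each site, this applies to each of the three terms on the right of~\eqref{eq:three}, with $v=C'\eta/K$. For the first term, use Lemma~\ref{lem:reading} and~\eqref{eq:snr}. For the other two, use~\eqref{eq:duration} and the fact that $X_{i1}(\cdot),\dots,X_{in}(\cdot)$ are Gauss--Markov processes of variance at most $\kappa^2$. They are independent because the rows of $H$ are orthogonal. None of these probability bounds is conditioned on~\eqref{eq:ref}. A union bound over the sites shows that, typically, the squared right sides of~\eqref{eq:three} sum to at most $C'\eta A^2$.

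Let $\hat d_{ij}=(\alpha n)^{-1}\sum_\ell H_{\ell j}o_{i\ell}$, which line 7 maximizes over $i$. Since $H^{\mathrm T}H=nI$ and $\alpha^2n\ge1/4$,
\begin{equation*}
\sum_{i,j}\big|\hat d_{ij}-\re(\bar\theta_id_{ij})\big|^2\le C'\eta A^2.
\end{equation*}
The Cauchy--Schwarz inequality, $|\theta_i-\theta|\le2\eta$, and~\eqref{eq:E1} give
\begin{equation*}
\alpha\sum_j\max_i\big|\hat d_{ij}-\re(\bar\theta d_{ij})\big|\le(C'\sqrt\eta+2\eta C_1)A.
\end{equation*}
Fix $\eta\le1/10$ so that the right side is at most $c_1A/4$. Then~\eqref{eq:E2} implies
\begin{equation}
\alpha\sum_j\re(\bar\theta d_{i_jj})\ge c_1A/2.
\label{eq:steep}
\end{equation}

\emph{Step 4: The handover.} Let $\psi(s)=\alpha\sum_jf_{j,t_f}(\xi_{i_j}+s)$. By~\eqref{eq:steep} and the mean value theorem, $\re(\bar\theta\psi'(s))\ge c_1A/2$ for some $|s|\le\delta$. By~\eqref{eq:E1}, $|\psi''|\le C_1A$ on $[-\delta_0,\delta_0]$, so $\re(\bar\theta\psi')\ge c_1A/4$ throughout that interval. Hence
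\begin{equation*}
\max_\pm|\psi(\pm\delta_0)|\ge c_1\delta_0A/4=8c_2A.
\end{equation*}
Consider four quantities: the values of $z_t$ read in lines 8 and 9, and the two possible initial values of $Y_t$ in the next round. Each equals the corresponding $\psi(\pm\delta_0)$, times a factor in $[1/2,1]$, plus a perturbation. The perturbation consists of innovations after $t_f$, the contribution of antennas at $0$, and possibly measurement noise. Each of these is Gaussian with variance at most one, so typically all four perturbations are at most $c_2A/4$. The selected offset then has $|\psi|\ge7c_2A/2$, and the next round starts with $|Y_t|\ge3c_2A/2$. That round is anchored.

\emph{Step 5: Most rounds are anchored.} Write $Y=a^{t_s-t_b}Y_{t_b}+\zeta$, where $a^{t_s-t_b}\ge1/4$ and $\zeta$ is Gaussian with variance in $[1/4,1]$. By~\eqref{eq:W}, the probability that the round is anchored and~\eqref{eq:ref} fails is at most $CnKe^{-cA^2}$.

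To treat a round that is not anchored, condition on $\mathcal G_{t_b}$. Then $\zeta$ depends only on the innovations of the non-training antennas during the hold. The variable $W$ depends only on their later innovations and on the fields of the training half. The two are therefore conditionally independent. Among disks of a given radius, the centered one has the largest probability under $\zeta$. Thus
\begin{equation*}
\PP(|Y|\ge s\mid\mathcal G_{t_b},W)\ge e^{-4s^2}.
\end{equation*}
Take $W_0=1+\sqrt{8\ln(3n^2K^2)}$, so that $\PP(W>W_0)\le1/(nK)$. Put $\varpi=e^{-4W_0^2/\eta^2}\ge(nK)^{-C}$.

Let $\chi$ and $\chi'$ be the probabilities that this round and the next, respectively, are not anchored. With probability at least $\varpi(\chi-1/(nK))$, this round is not anchored and yet $W\le W_0\le\eta|Y|$. Consequently,
\begin{equation*}
\chi'\le CnKe^{-cA^2}+\chi-\varpi\Big(\chi-\frac1{nK}\Big).
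\end{equation*}
Iterating over the rounds gives
\begin{equation*}
\limsup\chi\le\frac1{nK}+C(nK)^CK^{-cn}\le\frac2{nK}
\end{equation*}
for all $K\ge2$ and $n\ge n_0$, when $n_0$ is large enough.

\emph{Step 6: The outage.} During the hold and the training, the training half follows a deterministic path, so its contribution is Gaussian with variance at most one. In those slots $Y_t$ is $Y_{t_b}$ times a factor of at least $1/4$, plus a Gaussian of variance at most one. Hence $\PP(|y_t|<c_2A/8)\le\chi+Ce^{-cA^2}$. The handover occupies a fraction at most $6K/u$ of the slots. This is at most $6/A$, because $A^2K^2\le nK^3\le u^2$. The total outage is at most $C/A$, which is~\eqref{eq:outage}.
\end{IEEEproof}

\subsection{Lockstep Policies}

If all antennas share a coordinate $x$, the combined channel $y_t(x)$ has the law of a single field~\eqref{eq:drift}. The first policy below is a form of switched diversity~\cite{jakes}. The second is a version of the sweep-and-hold benchmark of~\cite{choi}.

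\begin{lemma}[Small gains and small arrays]
\label{lem:lockstep}
(a) Some power-only policy has $G\ge1+c\min\{u^2,1\}$.

(b) If $\min\{u,D\}$ exceeds a constant, some power-only policy satisfies~\eqref{eq:outage} with $\lambda=\ln\min\{u,D\}$.
\end{lemma}
\begin{IEEEproof}
(a) Use cycles of $3\lceil N\rceil$ slots that end at $0$. Let $t_0$ be the last slot of a cycle and put $X=|z_{t_0}|^2/(1+\sigma^2)$, which is exponential with mean one. If $X>1$, stay at $0$ during the next cycle. Otherwise travel to $\min\{u,1\}$, wait there, and return, using $\lceil N\rceil$ slots for each part.

Let $x$ be the position that this excursion prescribes for slot $t$. Gaussian regression gives
\begin{equation*}
\E\big[|y_t(x)|^2\,\big|\,X\big]=1+\frac{a^{2(t-t_0)}|k(x)|^2}{1+\sigma^2}(X-1),
\end{equation*}
and the same formula holds at $x=0$. Since $\E[(X-1)\mathbf 1_{X\le1}]=-1/e$,
\begin{equation*}
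\E|y_t|^2=1+\frac{a^{2(t-t_0)}(1-|k(x)|^2)}{e(1+\sigma^2)}.
\end{equation*}
The excess is never negative. By Lemma~\ref{lem:gauss}(d), it is at least $c\min\{u^2,1\}$ in the waiting third of the cycle.

(b) Let $K=\lfloor\min\{u,D\}^{1/4}\rfloor$. In each cycle, visit $1,\dots,K$, dwell for $K$ slots at each point, and record the root mean square of $z_t$. Then move to the best point, hold for $\lceil N\rceil$ slots, and return to $0$. Each of the last two moves is given $\lceil K/\rho\rceil$ slots. The sweep lasts at most $K^2+2K/\rho\le3N/K^2$ slots, because $N\ge u\ge K^4$.

Let $f$ be the field at the end of the sweep. During the sweep, $\E|y_t(i)-f(i)|^2\le6/K^2$. By Markov's inequality and Lemma~\ref{lem:gauss}(a), with probability at least $1-C/K$ every dwell has root mean square drift at most $1$ and root mean square noise at most $2$. Every record is then within $3$ of $|f(i)|$. By Lemma~\ref{lem:gauss}(a) and (c), $\max_i|f(i)|\ge c\sqrt{\ln K}$ with probability at least $1-2K^{-c}$.

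In a hold slot, $y_t$ is the selected value of $f$ times a factor of at least $c$, plus a Gaussian of variance at most one. The other slots form a fraction at most $C/K^2$. The outage is thus at most $CK^{-c}\le C/\sqrt\lambda$.
\end{IEEEproof}

\subsection{The Oracle}

\begin{lemma}[Rate with CSI]
\label{lem:oracle}
(a) Some policy that knows the fields of past slots has long-run rate at least $\log_2(1+\Lambda_{\mathrm{CSI}})-C_P$. The same bound therefore holds for $\liminf_T\mathrm{OPT}_T/T$.

(b) If $u\ge1$, then $\limsup_T\mathrm{OPT}_T/T\le\log_2(1+\Lambda_{\mathrm{CSI}})+C_P$.
\end{lemma}
\begin{IEEEproof}
(a) We have $L\ge u$ whenever $u\ge1$. So if $M<8$, then $\Lambda_{\mathrm{CSI}}\le C(1+\Lambda)$ and Theorem~\ref{thm:gain} suffices.

Let $M\ge8$, $\ell=\min\{u/16,D\}$, and $\beta=\E\max_{[0,\ell]}\re h$. Then $\beta^2\ge c\ln(1+\ell^2)$. This follows from Lemma~\ref{lem:gauss}(c) when $\ell\ge1$, and from Lemma~\ref{lem:gauss}(d), applied to the two endpoints, when $\ell<1$. Hence $M\beta^2\ge c\Lambda_{\mathrm{CSI}}$.

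Divide time into stages of $s=\lceil N/16\rceil$ slots. In stage $j$, each antenna $m\equiv j\pmod 8$ moves to the maximizer of $\re h_{m,t_0}$ on $[0,\ell]$, where $t_0$ is the slot before the stage. We count it as in transit during the first $s-1$ slots of that stage. Consider any slot after the first eight stages. An antenna in transit has real part at least $\min_{[0,\ell]}\re h_{m,t}$, which has mean $-\beta$. Every other antenna has a real part of mean at least $a^{8s}\beta$. These variables are independent across antennas, and they have variance at most one by Lemma~\ref{lem:gauss}(a).

If $N\le16$, no antenna is in transit and $a^{8s}\ge1/16$. If $N>16$, at most a quarter are in transit and $a^{8s}\ge1/2$. In both cases $\re y_t$ is bounded below by a variable with mean at least $\sqrt M\beta/16$ and variance at most one. Chebyshev's inequality gives $\PP(|y_t|<\sqrt M\beta/32)\le C/(M\beta^2)$, which implies the claim.

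(b) Consider one antenna over $J$ blocks of $\lceil N\rceil$ slots. Divide the line into cells of length $2u$. The antenna travels at most $2u$ in a block, so at most $3^J$ sequences of cells can be occupied at the starts of the blocks. Each sequence confines block $j$ to a space--time box $\mathcal B_j$ of spatial length $6u$. For a fixed sequence put
\begin{equation*}
Z^2=\sum_{j=1}^J\sup_{(x,t)\in\mathcal B_j}|h_{m,t}(x)|^2.
\end{equation*}
Lemma~\ref{lem:gauss}(b) gives $\E Z^2\le CJ\ln(1+u)$. Moreover, $Z$ is the supremum of $\re\sum_j\lambda_jh_{m,t_j}(x_j)$ over $(x_j,t_j)\in\mathcal B_j$ and unit vectors $\lambda\in\mathbb C^J$. These Gaussians have bounded variance, since the correlation between blocks $j$ and $j'$ is at most $e^{-(|j-j'|-1)/2}$. Lemma~\ref{lem:gauss}(a) and a union bound over the sequences give $\E\max Z^2\le CJ\ln(1+u)$.

The expected maximum, over feasible paths, of the time average of $|h_{m,t}(x_{m,t})|^2$ is therefore at most $C\ln(1+u)$ for $T\ge N$. It is also at most $C\ln(1+D)$ by Lemma~\ref{lem:gauss}(b). The claim follows from $|y_t|^2\le\sum_m|h_{m,t}(x_{m,t})|^2$ and Jensen's inequality.
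\end{IEEEproof}

\end{document}
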